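\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sgn}{\mathrm{s}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\dfh}{\widehat{df}_\gamma}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bh}{\widehat{\boldsymbol{\beta}}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bu}{\mathbf{u}}
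\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blockdiag}{blockdiag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{Degrees of Freedom with Adaptive Penalties:\\ A Short Proof, One Coordinate at a Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the weights of a Lasso penalty are estimated from the response, the size of the active set is in general a biased estimate of the degrees of freedom. Bernardi, Canale and Stefanucci found the correction for the Adaptive Lasso with a full-rank design and general weights. We give a short, self-contained proof of their theorem. Moving a single least squares coefficient changes a single weight, and the corresponding term of the formula can be read off the optimality conditions. The argument needs no transition points, no local constancy of the active set and no matrix differential calculus. Unbiasedness follows from an integration by parts in which the boundary terms at the singularities of the weights cancel by symmetry. The estimate is thus unbiased whenever it is integrable, and it is always integrable for monotone weights. The same proof covers the Group Lasso and the Adaptive Group Lasso.
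\end{abstract}

\section{Introduction}

Information criteria compare regression fits by charging each one for its complexity. For a response $\by\in\R^n$ with independent errors of variance $\sigma^2$, the usual charge is proportional to the degrees of freedom \citep{efron},
\begin{equation}
\label{eq:df}
df=\frac{1}{\sigma^2}\sum_{i=1}^n\mathrm{Cov}(y_i,\widehat y_i).
\end{equation}
If the errors are Gaussian and the fit $\widehat{\by}$ is regular enough, the divergence of $\by\mapsto\widehat{\by}$ is unbiased for $df$ \citep{stein}. For the Lasso this divergence is the number of active variables \citep{zht}. The Adaptive Lasso \citep{zou} and the Adaptive Group Lasso \citep{wl} use the response a second time, to choose the weights of the penalty. \citet{bcs} computed the resulting correction, and their main theorem, on the Adaptive Lasso, is the subject of this paper.

The standard proofs of such formulas first show that the active set is locally constant outside a null set of responses. \citet{zht} compute the transition points of the Lasso path and confine the exceptional responses to finitely many hyperplanes. \citet{tt} use the faces of a polyhedron. For the Group Lasso of \citet{yl}, \citet{vaiter} use the implicit function theorem and semialgebraic geometry. The last two papers also cover rank-deficient designs, which we do not consider. The proof of \citet{bcs} takes local constancy from \citet{zht}, where it is proved for fixed weights. It then computes an $n\times n$ Jacobian by vectorization and Kronecker products, and reduces the trace with selection matrices. Stein's identity is used without a check of its hypotheses, which require more than differentiability almost everywhere \citep{mh}.

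We show that local constancy can be bypassed. Let one least squares coefficient vary while the others stay fixed. Only one weight moves. The active coefficients keep their signs by continuity. The inactive ones have derivative zero almost everywhere, because a real function has only countably many zeros at which its derivative is nonzero. This is enough to differentiate the optimality conditions, and the result is exactly one term of the desired formula. The only preparation is a Lipschitz inequality for the minimizer, which also justifies the integration by parts.

The individual tools are known. Divergences with respect to the least squares estimator appear in \citet{kato}. Lipschitz continuity is the customary route to Stein's identity \citep{mw,tt}, and the vanishing of a derivative almost everywhere on a level set is classical \citep{eg}. \citet{bz} differentiate the Lasso solution almost everywhere along a curve, using the fact that the optimality conditions hold strictly almost everywhere. Coordinatewise integration by parts with jump terms is used by \citet{tib}. The formulas below are those of \citet{bcs}. Our contribution is the proof, together with the conditions under which the formulas hold.

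\subsection{Notation and organization of the paper}

The model is $\by=\bX\bbeta+\beps$, where $\beps\sim\mathrm N(\mathbf 0,\sigma^2\bI_n)$ and $\bX\in\R^{n\times p}$ has rank $p$. Put $\bQ=\bX^\top\bX$. The least squares estimator is
\[
\bb=\bQ^{-1}\bX^\top\by\sim\mathrm N(\bbeta,\sigma^2\bQ^{-1}),
\]
and $\varphi$ denotes its density. We write $\partial_j$ for $\partial/\partial b_j$, and $\bb_{-j}$ for $\bb$ without its $j$-th entry. For $\A\subseteq\{1,\dots,p\}$, the rows and columns of $\bQ_\A=\bX_\A^\top\bX_\A$ and of its inverse $\bQ_\A^{-1}$ are labelled by the elements of $\A$. The sign function is $\sgn(\cdot)$, the Euclidean norm is $\|\cdot\|$, and $\be_j$ is the $j$-th coordinate vector. The positive constants $c$ and $C$ depend only on $\bX$, $\bbeta$ and $\sigma$, and may change at each occurrence. The regularization parameter $\gamma\ge0$ is fixed.

A \emph{weight function} is a map $w:(0,\infty)\to[0,\infty)$ that is absolutely continuous on compact intervals, as is every continuously differentiable map. Nothing is assumed about its behavior at $0$ or at $\infty$.

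Section~\ref{sec:main} states the results, Section~\ref{sec:examples} examines their hypotheses on three examples, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Main results}
\label{sec:main}

\subsection{The degrees of freedom of Adaptive Lasso}

Given weight functions $w_1,\dots,w_p$, the Adaptive Lasso fit is $\widehat{\by}=\bX\bh$, where
\begin{equation}
\label{eq:alasso}
\bh=\arg\min_{\bv\in\R^p}\ \frac12\|\by-\bX\bv\|^2+\gamma\sum_{j=1}^p w_j(|b_j|)\,|v_j|.
\end{equation}
The problem is defined when no $b_j$ vanishes, hence almost surely, and its minimizer is unique by strict convexity. Let $\A=\{j:\widehat\beta_j\ne0\}$ be the active set.

\begin{theorem}
\label{th:main}
The statistic
\begin{equation}
\label{eq:main}
\dfh=|\A|-\gamma\sum_{j\in\A}\sgn(\widehat\beta_j)\,\sgn(b_j)\,w_j'(|b_j|)\,[\bQ_\A^{-1}]_{jj}
\end{equation}
satisfies $\E\,\dfh=df$ whenever it is integrable. It is integrable if every $w_j$ is monotone. For the orthonormal design $\bQ=\bI_p$ it equals $|\A|-\gamma\sum_{j\in\A}w_j'(|b_j|)$.
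\end{theorem}

\noindent This is Theorem~1 of \citet{bcs}, with the derivative evaluated at $|b_j|$, as it is in their formulas for exponential weights. Their requirement that $\gamma$ lie strictly between two transition points is not needed. Integrability is part of the meaning of unbiasedness, and Section~\ref{sec:examples} shows that it can fail even for smooth weights. Their statement leaves the regularity of $w_j$ implicit, and we have used absolute continuity, the notion behind Stein's lemma. Remark~\ref{rem:diff} in the Appendix deals separately with weights that are everywhere differentiable without being locally absolutely continuous.

The weights in common use are smooth and monotone, so for them the conclusion is unconditional.

\begin{corollary}
\label{cor:standard}
Let $\alpha>0$. For $w_j(z)=z^{-\alpha}$, the statistic
\[
|\A|+\gamma\alpha\sum_{j\in\A}\sgn(\widehat\beta_j)\,\sgn(b_j)\,|b_j|^{-\alpha-1}\,[\bQ_\A^{-1}]_{jj}
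\]
is unbiased for $df$. For $w_j(z)=e^{-\alpha z}$, the same holds with $e^{-\alpha|b_j|}$ in place of $|b_j|^{-\alpha-1}$. For constant weights, $df=\E|\A|$.
\end{corollary}

\subsection{The degrees of freedom of Group Lasso and Adaptive Group Lasso}

Partition the variables into groups $g=1,\dots,G$ of sizes $n_g$, each with a weight function $w_g$, and let
\begin{equation}
\label{eq:glasso}
\bh=\arg\min_{\bv\in\R^p}\ \frac12\|\by-\bX\bv\|^2+\gamma\sum_{g=1}^G w_g(\|\bb_g\|)\,\|\bv_g\|.
\end{equation}
A group is active if $\bh_g\neq\mathbf 0$, and $\A$ now denotes the set of variables in active groups. With one block for each active group, and $\bu_g=\bh_g/\|\bh_g\|$, define
\[
\bPi=\blockdiag\bigg(w_g(\|\bb_g\|)\,\frac{\bI_{n_g}-\bu_g\bu_g^\top}{\|\bh_g\|}\bigg),\qquad
\bPhi=\blockdiag\bigg(w_g'(\|\bb_g\|)\,\frac{\bu_g\bb_g^\top}{\|\bb_g\|}\bigg).
\]

\begin{theorem}
\label{th:group}
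For the estimator in Equation~\eqref{eq:glasso}, the statistic
\begin{equation}
\label{eq:group}
\dfh=\trace\big[(\bQ_\A+\gamma\bPi)^{-1}(\bQ_\A-\gamma\bPhi)\big],
\end{equation}
taken to be $0$ if $\A$ is empty, satisfies $\E\,\dfh=df$ whenever it is integrable. It is integrable if every $w_g$ is monotone. With $\bM=\bX_\A\bQ_\A^{-1}$, it can also be written as
\begin{equation}
\label{eq:group2}
\dfh=\trace\big[(\bI_n+\gamma\bM\bPi\bM^\top)^{-1}\,\bM(\bQ_\A-\gamma\bPhi)\bM^\top\big].
\end{equation}
\end{theorem}

\noindent Equation~\eqref{eq:group2} is the formula in Theorem~6 of \citet{bcs}. Constant weights give $\bPhi=\mathbf 0$, and hence their Theorems~2 and~3, as well as the full-rank case of the formula of \citet{vaiter}.

\section{Analytical assessment}
\label{sec:examples}

The role of each hypothesis is already visible when $p=1$ and $\bQ=1$, so that $\widehat\beta=\sgn(b)\,(|b|-\gamma w(|b|))_+$. We take $\gamma=1$ in all three examples.

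\paragraph{Transition points need not be negligible.} For $w(z)=\min(z,1)$, the only transition point of the path is $\max(1,|b|)$. It coincides with $\gamma$ on the event $|b|\le1$, which has positive probability. Thus Lemma~3 of \citet{zht}, by which a fixed $\gamma>0$ is almost surely not a transition point, does not extend to general weights. Theorem~\ref{th:main} still applies and gives $df=\Pr(|b|>1)$.

\paragraph{Integrability is not automatic.} For $w(z)=2+\sin(e^{z^3})$ we have $\dfh=1-w'(|b|)$ when $|b|>3$. The substitution $x=e^{z^3}$ gives
\[
\int_3^\infty|w'(z)|\,\varphi(z)\de z=\int_{e^{27}}^\infty|\cos x|\;\varphi\big((\log x)^{1/3}\big)\de x=\infty,
\]
since the last factor exceeds $1/x$ for large $x$.

\paragraph{Differentiability almost everywhere is not enough.} If $w$ is the indicator of $(0,1]$, then $\widehat\beta$ is hard thresholding at $1$. Equation~\eqref{eq:main} would give $|\A|$, whereas $df=\E|\A|+\varphi(1)+\varphi(-1)$ \citep[see][]{tib}.

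\section{Conclusions}
\label{sec:concl}

The formula of \citet{bcs} has a direct reading in least squares coordinates. The contribution of an active variable $j$ is $\partial_j\widehat\beta_j$. It consists of $1$, which would be the response of $\widehat\beta_j$ to $b_j$ if the weights were frozen, and of the response to the one weight that $b_j$ controls. To prove this, it is not necessary to know where the active set changes. Full column rank is used both to define $\bb$ and to obtain the Lipschitz inequality, so the case $p>n$ lies outside this argument, as it lies outside the original theorem.

\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\lambda_j=\gamma w_j(|b_j|)$ and $\bLam=\diag(\blam)$. Since $\bX^\top\by=\bQ\bb$, the minimizer in Equation~\eqref{eq:alasso} is characterized by
\begin{equation}
\label{eq:kkt}
\bQ(\bb-\bh)=\bLam\bu,
\end{equation}
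where $|u_k|\le1$ for all $k$ and $u_k=\sgn(\widehat\beta_k)$ for $k\in\A$. If $\bQ=\bI_p$, this gives $\sgn(b_j)=\sgn(\widehat\beta_j)$ for $j\in\A$, and hence the orthonormal form of Equation~\eqref{eq:main}.

\medskip\noindent\emph{Step 1: a Lipschitz inequality.}
Let $(\bh^*,\bu^*)$ solve Equation~\eqref{eq:kkt} for any other vector $\bb^*$ and any nonnegative $\blam^*$, and put $\bd=\bh-\bh^*$. Subtraction gives
\[
\bQ\bd+\bLam(\bu-\bu^*)=\bQ(\bb-\bb^*)-(\bLam-\bLam^*)\bu^*.
\]
Multiply by $\bd^\top$. Since $\bd^\top\bQ\bd\ge c\|\bd\|^2$, $d_k(u_k-u_k^*)\ge0$ and $|u_k^*|\le1$, we obtain
\begin{equation}
\label{eq:lip}
\|\bh-\bh^*\|\le C\big(\|\bb-\bb^*\|+\|\blam-\blam^*\|\big).
\end{equation}
The choice $\bb^*=\mathbf 0$, $\blam^*=\blam$ shows that $\|\bh\|\le C\|\bb\|$.

\medskip\noindent\emph{Step 2: the divergence.}
Let $b_j\neq0$ vary, with the other coordinates fixed and nonzero. Among the weights only $\lambda_j$ moves, and by Equation~\eqref{eq:lip} the vector $\bh$ is locally absolutely continuous in $b_j$. At almost every $b_j$, therefore, both $\partial_j\bh$ and $\lambda_j'=\gamma\,\sgn(b_j)w_j'(|b_j|)$ exist. A zero of $\widehat\beta_k$ at which $\partial_j\widehat\beta_k\ne0$ is an isolated zero, and there are only countably many of these. So, at almost every $b_j$,
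\[
\partial_j\widehat\beta_k=0\qquad\text{for all }k\notin\A.
\]
Fix such a point and its active set $\A$. If $j\notin\A$, then $\partial_j\widehat\beta_j=0$. If $j\in\A$, then $\be_j-\partial_j\bh$ is supported on $\A$, and $\bu_\A$ is constant near the point because $\bh$ is continuous. Differentiating the rows of Equation~\eqref{eq:kkt} indexed by $\A$ gives
\[
\bQ_\A(\be_j-\partial_j\bh)_\A=\lambda_j'u_j\,(\be_j)_\A,
\qquad\text{so}\qquad
\partial_j\widehat\beta_j=1-\lambda_j'u_j\,[\bQ_\A^{-1}]_{jj}.
\]
By Fubini's theorem, $\sum_j\partial_j\widehat\beta_j=\dfh$ for almost every $\bb\in\R^p$.

\medskip\noindent\emph{Step 3: integration by parts.}
Assume that $\dfh$ is integrable. From $\bX^\top\beps=\bQ(\bb-\bbeta)$ and $\nabla\varphi=-\sigma^{-2}\bQ(\bb-\bbeta)\varphi$ we get
\[
df=\sigma^{-2}\,\E\big[\beps^\top\bX\bh\big]=-\int_{\R^p}\bh^\top\nabla\varphi\de\bb,
\]
and the integral converges absolutely by Step~1. Put $\bff=\varphi\bh$, so that $\|\bff\|\le Ce^{-c\|\bb\|^2}$. By Step~2, $\dv\bff=\dfh\,\varphi+\bh^\top\nabla\varphi$ is integrable, with integral $\E\,\dfh-df$. We show that this integral vanishes.

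For $0<\delta<1$ let $J=\{t:\delta\le|t|\le1/\delta\}$. On $J^p$, Equation~\eqref{eq:lip} bounds $|\partial_jf_j|$ by a multiple of the integrable function $1+|\lambda_j'|$. We may therefore integrate $\partial_jf_j$ in $b_j$ first:
\begin{equation}
\label{eq:box}
\int_{J^p}\dv\bff\de\bb=\sum_{j=1}^p\int_{J^{p-1}}\Big(\big[f_j\big]_{b_j=-1/\delta}^{b_j=1/\delta}-\big[f_j\big]_{b_j=-\delta}^{b_j=\delta}\Big)\de\bb_{-j}.
\end{equation}
Let $\delta\to0$ with $\bb_{-j}$ fixed. The first bracket tends to $0$ by the bound on $\bff$. In the second, \emph{the weights at $b_j=\delta$ and $b_j=-\delta$ are the same}. By Step~1 the two values of $\widehat\beta_j$ stay bounded and differ by at most $2C\delta$. As $\varphi$ is continuous, this bracket also tends to $0$. Both brackets are bounded by $Ce^{-c\|\bb_{-j}\|^2}$, so dominated convergence on each side of Equation~\eqref{eq:box} gives $\E\,\dfh=df$.

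\medskip\noindent\emph{Integrability for monotone weights.}
If $j\in\A$, Equation~\eqref{eq:kkt} and Step~1 give $\lambda_j\le C\|\bb\|$, and so $\varphi\le e^{C\|\bb\|-\lambda_j}\varphi\le Ce^{-\lambda_j}e^{-c\|\bb\|^2}$. Integrating out $\bb_{-j}$,
\[
\E\big[|\lambda_j'|\,\mathbf 1\{j\in\A\}\big]\le C\int_0^\infty\gamma|w_j'(z)|\,e^{-\gamma w_j(z)}\de z.
\]
The last integral is the total variation of $e^{-\gamma w_j}$, which is at most $1$ for monotone $w_j$. Since there are finitely many matrices $\bQ_\A^{-1}$, the statistic $\dfh$ is integrable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
The three weight functions are monotone, with derivatives $-\alpha z^{-\alpha-1}$, $-\alpha e^{-\alpha z}$ and $0$. Substitute these in Equation~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:group}]
Put $\lambda_g=\gamma w_g(\|\bb_g\|)$. Equation~\eqref{eq:kkt} holds with $\bLam=\blockdiag(\lambda_g\bI_{n_g})$, where $\|\bu_g\|\le1$ for all groups and $\bu_g=\bh_g/\|\bh_g\|$ for the active ones. The Cauchy--Schwarz inequality gives $\bd_g^\top(\bu_g-\bu_g^*)\ge0$, so Step~1 is unchanged.

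In Step~2, moving $b_j$ changes only the weight of the group $g$ that contains $j$. This weight is even in $b_j$. It is locally absolutely continuous for $b_j\ne0$, because $b_j\mapsto\|\bb_g\|$ is smooth with nonzero derivative there. As before, at almost every $b_j$ we have $\partial_j\widehat\beta_k=0$ for all $k\notin\A$. For $j\in\A$ we differentiate the rows of Equation~\eqref{eq:kkt} indexed by $\A$. Active groups remain active nearby, and $\bv\mapsto\bv/\|\bv\|$ has Jacobian $\bI/\|\bv\|-\bv\bv^\top/\|\bv\|^3$, so
\[
\bQ_\A(\be_j-\partial_j\bh)_\A=\gamma\bPi\,\partial_j\bh_\A+\gamma\bPhi\,(\be_j)_\A.
\]
Since $\bPi$ is positive semidefinite, $\bQ_\A+\gamma\bPi$ has an inverse of norm at most $C$. Hence $\partial_j\widehat\beta_j$ is the $(j,j)$ entry of the matrix in Equation~\eqref{eq:group}, and $\sum_j\partial_j\widehat\beta_j=\dfh$ almost everywhere.

Step~3 applies with $\gamma|w_g'(\|\bb_g\|)|$ in place of $|\lambda_j'|$; this function is integrable on $J^p$, as polar coordinates in $\bb_g$ show. For the integrability claim, note that $|\dfh|\le C+C\sum_{g\text{ active}}\gamma|w_g'(\|\bb_g\|)|$ and that $\lambda_g\le C\|\bb\|$ for active $g$. The earlier bound on $\varphi$ and polar coordinates give
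\[
\E\big[\gamma|w_g'(\|\bb_g\|)|\,\mathbf 1\{g\text{ active}\}\big]\le C\int_0^\infty\gamma|w_g'(z)|\,e^{-\gamma w_g(z)}\,z^{n_g-1}e^{-cz^2}\de z.
\]
This is finite for monotone $w_g$, because $z^{n_g-1}e^{-cz^2}$ is bounded.

Finally, $\bM^\top\bX_\A=\bI$ implies $(\bI_n+\gamma\bM\bPi\bM^\top)\bX_\A=\bM(\bQ_\A+\gamma\bPi)$, and therefore
\[
\bM^\top(\bI_n+\gamma\bM\bPi\bM^\top)^{-1}\bM=(\bQ_\A+\gamma\bPi)^{-1}.
\]
Equation~\eqref{eq:group2} follows by cyclicity of the trace.
\end{proof}

\begin{remark}
\label{rem:diff}
This remark is not used above. Suppose that the weights are differentiable at every point of $(0,\infty)$, with derivatives that may fail to be locally integrable. An integrable $\dfh$ is then still unbiased. By Equation~\eqref{eq:lip}, $\bh$ and $\bff$ are pointwise Lipschitz off the coordinate hyperplanes, meaning that their difference quotients have finite upper limit in norm at each point. Absolute continuity entered Steps~2 and~3 only twice. It gave differentiability almost everywhere on lines, which holds for every pointwise Lipschitz function by Stepanov's theorem \citep[3.1.9]{federer}. It also gave Equation~\eqref{eq:box}, which is the divergence theorem on the $2^p$ boxes forming $J^p$. That theorem holds on a compact box for every continuous, pointwise Lipschitz field with Lebesgue integrable divergence \citep{pfeffer}.
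\end{remark}

\end{document}
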